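# The Cost of a Decision: Optimal Power Sampling at the Chernoff Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling from the power distribution of a language model is a training-free way to elicit reasoning. Recent work argues that its cost should depend on the decisions in a trace rather than on the number of tokens. This has been proved for symmetric trees on which the target is already close to the proposal. We determine the worst-case cost without either assumption. Charge each decision the *Chernoff information* between the next-token laws of the target and the proposal, and let $\mathcal C$ be the largest total charge along a trace. We give a sampler that uses $e^{(1+\delta)\mathcal C}$ model calls, up to polynomial factors, for every model and every fixed $\delta>0$. It needs no verifier or value function. We prove that every algorithm needs $\Omega(e^{\mathcal C})$ calls in the worst case. In contrast, cut-and-resample Metropolis–Hastings has worst-case relaxation time $e^{(2+o(1))\mathcal C}$ even with the best cut distribution, and selection among independent traces can require $e^{(4-o(1))\mathcal C}$ samples.

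## 1 Introduction

Power sampling draws a reasoning trace from $\Pi(x)\propto p(x)^\alpha$, where $p$ is a base model and $\alpha>1$. Karan and Du [KD26] introduced a Metropolis–Hastings (MH) sampler for this target that cuts a trace and regenerates its suffix. Zhou, Mehrotra, and Liu [ZML26] proposed cutting at decision points. They proved that their Entropy-Cut chain mixes in $O(k)$ steps on a symmetric tree with $k$ decisions, provided that $\Pi$ is bounded by a constant multiple of the proposal on *whole traces*.

This proviso leaves out the main difficulty. A proposal that is slightly wrong at each decision can be exponentially wrong on whole traces. Experiments indeed indicate that current samplers do not converge at realistic budgets [TNM26]. This leads to our question:

> *How much must a sampler pay for each decision, and can the right cut distribution achieve that price?*

We show that the price is the Chernoff information of the decision, and that no cut distribution achieves it. The table gives worst-case costs in terms of the total Chernoff information $\mathcal C$, omitting lower-order terms in the exponent.

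| Method | Worst-case cost | Result |
|---|---|---|
| Best-of-$N$, importance resampling | at least $e^{4\mathcal C}$ | Theorem 3 |
| MH with the best cut distribution (relaxation time) | $e^{2\mathcal C}$ | Theorem 3 |
| Nested Threshold Sampling (ours) | $e^{\mathcal C}$ | Theorem 1 |
| Any algorithm | at least $e^{\mathcal C}$ | Theorem 2 |

**Prior Work.** The general benchmark is due to Chatterjee and Diaconis [CD18]. When log-weights concentrate, importance sampling from a proposal $q$ needs about $\exp(\mathrm{KL}(\Pi\|q))$ samples. The same scale governs independence MH [Bro26]. Backtracking and sequential Monte Carlo (SMC) have polynomial guarantees when they are given approximate prefix marginals of the target [SJ89, RSS+25, GCR+26]. Power sampling provides no such approximation. We build one recursively from rollouts.

**Our Approach.** Divide a trace into blocks of total charge $b$. Importance sampling waits for a block that is typical under the target. We wait only for a block that leaves the expected importance weight about as high as before. Such a block appears once in roughly $e^b$ rollouts.

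The difficulty is to recognize it. Evaluating one candidate can take $e^b$ calls to a coarse test for the remaining blocks, so evaluating all candidates could take $e^{2b}$. We use an evaluator whose expected work is bounded in proportion to the mass it evaluates, and we give all candidates one shared budget of about $e^b$. *Exhausting the budget is itself evidence of large mass.* The two costs therefore add, and the coarse test loses no accuracy from one block to the next.

**Our Contributions.**

- We introduce *Nested Threshold Sampling* and prove that it attains exponent $\mathcal C$ on every model (Theorem 1). It also applies to general weights on complete traces.
- We prove a matching lower bound for all algorithms, even with full next-token distributions at arbitrary prefixes (Theorem 2).
- We bound the relaxation time of cut-based MH on arbitrary trees, and show that its exponent $2\mathcal C$ is the best possible over all cut distributions (Theorem 3).

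**Organization.** Section 2 defines the cost of a decision, Section 3 gives the algorithm, and Section 4 states the results. Appendix A covers further related work, and Appendix B contains the proofs.

## 2 Preliminaries on Power Sampling and Chernoff Information

**Notation.** Fix a prompt, and let traces have at most $T$ tokens. A *model call* returns the next-token distribution after any chosen prefix. We count model calls and treat real arithmetic as exact.

A prefix of positive probability is a *decision* if at least two tokens can follow it, and a *leaf* if it is a complete trace. Decisions and leaves are the *nodes* of the reasoning tree of [ZML26], with deterministic stretches contracted. Write $v\succeq u$ if $v$ extends $u$. Each trace passes through at most $k\ge1$ decisions, and each decision has at most $d\ge2$ children. This is no restriction, since $k$ may be $T$ and $d$ may be the vocabulary size. Listing the children of a node takes at most $dT$ calls.

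**Target and Proposal.** The *mass* of a node is
$$Z(u)=\sum_{\text{leaves }x\succeq u}p(x)^\alpha .$$
Write $Z$ for the mass of the root and $\Pi(u)=Z(u)/Z$. At a decision $u$, the target chooses the child $v$ with probability $\pi_u(v)=Z(v)/Z(u)$.

A *proposal* assigns to each decision a positive distribution $q_u$ on its children, available from a model call. The standard choice is the low-temperature proposal $q_u(v)\propto p(v\mid u)^\alpha$. For this choice, $\pi_u(v)/q_u(v)$ is proportional to $e^{-(\alpha-1)H_\alpha(v)}$, where $H_\alpha(v)$ is the Rényi entropy of the continuation from $v$ [TS26].

**Definition 1 (Decision Cost).** The *cost* of a decision $u$ is the Chernoff information [Che52]
$$c(u)=-\min_{0\le\gamma\le1}\Lambda_u(\gamma),\qquad \Lambda_u(\gamma)=\log\sum_v\pi_u(v)^\gamma q_u(v)^{1-\gamma}.$$
The *total cost* is $\mathcal C=\max_x\sum_{u\prec x}c(u)$, where $x$ ranges over leaves.

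Let $\rho_u\propto\pi_u^\gamma q_u^{1-\gamma}$ at a minimizing $\gamma$. The convex function $\Lambda_u$ vanishes at $0$ and $1$, so its derivative vanishes at the minimizer. Hence
$$\mathrm{KL}(\rho_u\|q_u)=\mathrm{KL}(\rho_u\|\pi_u)=c(u).\tag{1}$$

The maximum defining $\mathcal C$ may be attained on an extremely unlikely trace. Our sampler needs only a softer quantity that discounts such traces. For $\delta>0$, put $\Psi=0$ at leaves and
$$\Psi(u)=c(u)+\frac1\delta\log\max_{\mu\in\{\pi_u,\rho_u\}}\sum_v\mu(v)e^{\delta\Psi(v)},\qquad \mathcal C_\delta=\Psi(\text{root}).\tag{2}$$
Then $0\le\Psi(u)\le\mathcal C$ at every node.

The *influence* of a decision is the range of $\log(\pi_u(v)/q_u(v))$ over its children. For the low-temperature proposal, it measures how much the decision changes the entropy of what follows.

**Proposition 1.** *If $u$ has influence at most $\eta$, then*
$$c(u)\le\frac{\eta^2}{32}\qquad\text{and}\qquad c(u)\le\frac{e^\eta}{4}\,\mathrm{KL}(\pi_u\|q_u).$$
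*For the low-temperature proposal, also $c(u)\le\frac18\eta^2e^\eta H(u)$, where $H(u)$ is the Shannon entropy of the base model's next token.*

Thus choices with no influence have cost zero, whatever their entropy. When influence is bounded, nearly deterministic tokens have nearly zero cost.

## 3 Nested Threshold Sampling

The sampler receives an accuracy $\varepsilon\in(0,1)$, a slack $\delta\in(0,1/20]$, and a bound $C\ge\mathcal C_\delta$. It does not need to know which decisions are costly. Set
$$\ell=\log\frac{4kd}{\varepsilon},\qquad b=\frac{\ell}{\delta^3},\qquad h=\delta b,$$
$$N=\lceil e^{(1+7\delta)b}\rceil,\qquad K=3kNe^h,\qquad M=128\,dk^2K.$$

**Rollouts.** We smooth the proposal to $r_u=(1-\frac1{2k})q_u+\frac1{2k}\mathrm{Unif}$, where $\mathrm{Unif}$ is uniform on the children of $u$. Then
$$r_u(v)\ge e^{-1/k}q_u(v)\qquad\text{and}\qquad r_u(v)\ge e^{-\ell}.\tag{3}$$
A *rollout* from $u$ follows $r$ to a leaf. Let $r(v\mid u)$ be the probability that it passes through $v$.

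The sampler uses two mutually recursive procedures, with fresh randomness in every call. $\mathrm{Test}_j(u,\theta)$ is a coarse test of whether $Z(u)\ge\theta$. $\mathrm{Explore}_j$ uses this test to prune a subtree, and reweights what remains so that its estimate is unbiased.

> **Algorithm 1: $\mathrm{Explore}_j(v,\theta)$**
>
> 1. Create a *particle* at $v$ with multiplier $m_v=1$.
> 2. For each particle $z$ and each child $z'$ of $z$, run $\mathrm{Test}_j(z',\theta/(4dm_z))$.
>    - If it accepts, create a particle at $z'$ with $m_{z'}=m_z$.
>    - Otherwise, with probability $1/(4d)$, create one with $m_{z'}=4dm_z$.
> 3. Put $m_z=0$ at nodes without a particle. Return the leaf particles and $\widehat Z=\sum_{\text{leaves }x}m_xZ(x)$.

> **Algorithm 2: $\mathrm{Test}_j(u,\theta)$**
>
> 1. If $u$ is a leaf, accept if $Z(u)\ge\theta$ and reject otherwise. If $u$ is a decision and $j=0$, reject.
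> 2. Draw $N$ independent rollouts from $u$.
> 3. For each rollout and each node $v\ne u$ on it, set $\theta_v=e^{-h}r(v\mid u)\,\theta$ and run $\mathrm{Explore}_{j-1}(v,\theta_v/(16k))$.
> 4. As soon as these runs have together created more than $M$ particles, stop and **accept**.
> 5. Otherwise, accept if and only if some run returned $\widehat Z\ge\theta_v/2$.

Line 4 is the shared budget. Here and below, particle counts exclude particles created inside nested tests.

> **Algorithm 3: Nested Threshold Sampling**
>
> 1. Set $J=\lceil(C+h)/b\rceil$, $A=k(8/\varepsilon)^3$, and $P=2\log_2(16Ad^{(\alpha-1)k})+96\,dkKA$.
> 2. For $\theta=1,\frac12,\frac14,\dots$, run $\mathrm{Explore}_J(\text{root},\theta)$, stopping at the first $\theta$ with $\widehat Z\ge A\theta$.
> 3. Run $\mathrm{Explore}_J(\text{root},\theta)$ once more. Output the leaf $x$ with probability $m_xZ(x)/\widehat Z$.
>
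> If this last run has $\widehat Z=0$, or if the runs together exceed $8P/\varepsilon$ particles, stop and output any trace.

## 4 Theoretical Results on Query Complexity and Mixing

**Theorem 1 (Sampling at the Chernoff Exponent).** *Let $p$ be any autoregressive model and $q$ any proposal. Let $\varepsilon\in(0,1)$, $\delta\in(0,1/20]$, and $C\ge\mathcal C_\delta$. Then the output of Algorithm 3 is within total variation distance $\varepsilon$ of $\Pi$. On every run, the algorithm makes at most*
$$\alpha T\cdot e^{(1+9\delta)C}\cdot(kd/\varepsilon)^{O(1/\delta^3)}$$
*model calls. The implied constant is absolute.*

Any $C\ge\mathcal C$ is admissible for all $\delta$. Optimizing $\delta$ then gives $\alpha T\exp\big(C+O(C^{3/4}\ell^{1/4}+\ell)\big)$ calls. The leading term cannot be improved.

**Theorem 2 (Matching Lower Bound).** *Fix $\alpha>1$ and a positive, non-uniform distribution $\nu$ on $d$ tokens. Let $c_\nu$ be the Chernoff information between $\nu$ and the uniform distribution. For every $n$, there is a family of models of length $O_{\alpha,\nu}(n)$ with the following properties.*

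1. *Under the low-temperature proposal, each of the first $n$ tokens has cost at most $c_\nu$ and influence at most $\log(\max\nu/\min\nu)$. Later tokens have influence zero. In particular, $\mathcal C\le nc_\nu$.*
2. *Every algorithm that samples within total variation distance $1/2$ of $\Pi$ on the whole family makes at least $e^{nc_\nu}/16-1$ model calls in the worst case.*

For example, suppose that each trace has at most $n$ decisions of nonzero influence, each of influence at most $\eta$. Allow $T$ and $d$ to be polynomial in $n$, and fix $\alpha$ and $\varepsilon\le1/2$. Proposition 1 and the two theorems, with a binary $\nu$, show that the optimal number of calls is
$$\exp\big((1+o(1))\,n\eta^2/32\big)\qquad\text{as }\eta\to0\text{ and }n\eta^2/\log n\to\infty .$$

We now compare with cutting. A *cut distribution* $\lambda(u;x)$ chooses a prefix $u$ of the current trace $x$. The MH chain proposes a new continuation of $u$ and applies the Hastings correction, including the ratio of cut probabilities [ZML26]. Its *relaxation time* $t_{\rm rel}$ is the inverse of its spectral gap.

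**Theorem 3 (The Exponent of Cutting).** *Let $\delta\in(0,1/20]$.*

1. *Consider any model and the proposal $r$. Suppose that the cut distribution gives every decision on the current trace probability at least $\lambda_{\min}$. Then*
$$t_{\rm rel}\le\lambda_{\min}^{-1}\,e^{(2+14\delta)\mathcal C}(kd)^{O(1/\delta^3)}.$$
2. *For every $\alpha>1$, there are binary models of length $O_{\alpha,\delta}(n)$, with $\mathcal C=\Theta_\delta(n)$ under the low-temperature proposal, on which every cut distribution has*
$$t_{\rm rel}\ge\tfrac16e^{(2-\delta)\mathcal C}.$$
*This holds for the proposal $r$ and for every temperature of $p$.*
3. *On the same models, for large $n$, selecting one of $N'$ proposal traces gives total variation error at most $1/2$ only if $N'\ge e^{(4-\delta)\mathcal C}$.*

Item 1 extends the analysis of cutting at decisions to arbitrary trees. Choosing uniformly among the decisions gives $\lambda_{\min}=1/k$.

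Item 2 allows the cut distribution to know the entire target. It therefore also covers cut rules built from verifiers or learned signals, which [ZML26] suggest as future work. It lower-bounds the mixing time as well, since $t_{\rm mix}(1/4)\ge(t_{\rm rel}-1)\log2$ for reversible chains [LP17, Theorem 12.5].

**Remark (General Weights).** The proof of Theorem 1 uses the form $p^\alpha$ only to bound $Z$. The theorem holds for any evaluable positive leaf weights with $2^{-R}\le Z\le1$, with $R+1$ in place of $\alpha$. This includes reward-tilted targets $q(x)e^{f(x)}$ when $f$ is observed only on complete traces. If $q$ is a product measure and changing coordinate $i$ changes $f$ by at most $\eta_i$, then Proposition 1 gives $\mathcal C\le\sum_i\eta_i^2/32$.

## 5 Conclusion, Limitations, and Future Work

The worst-case cost of power sampling is exponential in the total Chernoff information of its decisions. Cut-based MH pays twice this exponent, wherever the cuts are placed. A recursion with a shared exploration budget attains it.

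The polynomial factor in Theorem 1 has a large degree, and we make no claim of practical speed. Optimality is in the worst case for a given cost, and individual models can be easier. The algorithm also needs an upper bound on the cost. Some such promise is unavoidable, since the hard models of Theorem 2 look like a model of cost zero to any algorithm making $o(e^{nc_\nu})$ calls. Theorem 3 concerns a chain with a fixed target, as does the theorem of [ZML26], and does not analyze stagewise initialization. Whether $e^{\mathcal C}\,\mathrm{poly}(T,d,1/\varepsilon)$ calls suffice for fixed $\alpha$ remains open.

## A Additional Related Work

**Other Power Samplers.** Azizi et al. [ABA+26] use SMC with prefix targets, and Ji et al. [JTZB26] estimate next-token corrections by rollouts. For integer $\alpha$ and access to independent samples alone, Yan et al. [YLC+27] give an optimal exact sampler with cost of order $e^{(1-1/\alpha)H_\alpha(p)}$. That bound charges for all entropy, including choices of zero influence.

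**Tree Estimation.** Algorithm 1 is a form of Knuth's estimator with partial backtracking and Russian roulette [Knu75, Pur78, Gra97]. The conversion of coarse counts into accurate samples is due to Sinclair and Jerrum [SJ89], and Liu and Yin [LY26] use it in a subexponential counting algorithm. Clinch et al. [CGMW26] use an unfinished enumeration as evidence of a large count, and they pool work across subproblems. Their method assumes a feasibility oracle. The new step in Algorithm 2 is to turn an exhausted budget into the pruning test for the next level, with no loss in soundness.

**Lower Bounds.** Zhu and Lu [ZL26] prove exponential lower bounds for reward-guided sampling by hiding one good prefix. Our construction instead hides the surviving paths of a martingale with an absorbing barrier. Its exponent is analogous to the critical branching rate for branching Brownian motion with absorption [Kes78].

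## B Proofs

### B.1 Proof of Proposition 1

Write $\Lambda=\Lambda_u$ and $\Delta=\log(\pi_u/q_u)$. Then $\Lambda''(\gamma)$ is the variance of $\Delta$ under the law proportional to $q_ue^{\gamma\Delta}$. Since $\Lambda(0)=\Lambda(1)=0$,
$$c(u)\le\tfrac18\max_{[0,1]}\Lambda'',\qquad \mathrm{KL}(\pi_u\|q_u)=\Lambda'(1)=\int_0^1\gamma\Lambda''(\gamma)\,d\gamma\ge\tfrac12\min_{[0,1]}\Lambda''.$$
A variable of range $\eta$ has variance at most $\eta^2/4$, which gives the first bound. Any two of the tilted laws have density ratio at most $e^\eta$. Hence $\max\Lambda''\le e^\eta\min\Lambda''$, which gives the second. For the third, use
$$\Lambda''(0)\le\eta^2\big(1-\max_v q_u(v)\big)\le\eta^2\big(1-\max_vp(v\mid u)\big)\le\eta^2H(u).\qquad\blacksquare$$

### B.2 Rollouts Find a Good Prefix

The following lemma makes the block structure precise. The blocks appear only in the analysis.

**Lemma 1.** *Let $\delta\le1/20$, $\ell\ge\log(4kd)$, $b\ge\ell/\delta^3$, and $h=\delta b$. For every decision $u$, with probability at least $e^{-(1+6\delta)b}$, a rollout from $u$ contains a node $v\ne u$ such that*

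1. *$Z(v)\ge e^{-h}r(v\mid u)Z(u)$, and*
2. *either $v$ is a leaf or $\Psi(v)\le\Psi(u)-b-h$.*

*Proof.* We construct a path law under which the log-weight has nonnegative drift. We then bound its likelihood ratio with respect to $r$.

**Step A (A Path Law with Nonnegative Drift).** For each decision $z$, there is a mixture $\mu_z$ of $\rho_z$ and $\pi_z$ with
$$\mathbb E_{\mu_z}\log\frac{\pi_z}{r_z}\ge0,\qquad \kappa(z):=\mathrm{KL}(\mu_z\|r_z)\le\min\{c(z)+1/k,\ \ell\}.\tag{4}$$
If $\rho_z$ satisfies the first inequality, take $\mu_z=\rho_z$ and use (1) and (3). Otherwise, since $\pi_z$ satisfies it, some mixture $\mu_z$ attains equality. For that mixture, $\mathrm{KL}(\mu_z\|r_z)=\mathrm{KL}(\mu_z\|\pi_z)\le c(z)$ by convexity and (1). In both cases, $\kappa(z)\le\ell$ by (3).

Start at $u$ and follow the laws $\mu_z$. Stop upon reaching a leaf, or once the decisions already passed have total cost at least $b+2h$. Let $v$ be the stopping node, $\Gamma$ the total cost passed, and $\mu(v\mid u)$ the probability of the path. Define
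$$S=\log\frac{\mu(v\mid u)}{r(v\mid u)},\qquad Y=\log\frac{Z(v)}{Z(u)\,r(v\mid u)}.$$
The variable $Y$ is the sum of the increments $\log(\pi_z/r_z)$, so $\mathbb E_\mu Y\ge0$ by (4). Bounding the last step by $\ell$, the values $\kappa(z)$ along the path sum to at most $b+2h+1+\ell$.

**Step B (The Likelihood Ratio).** Put $\tau=\delta/\ell$. For $0\le s\le e^\ell$,
$$s^{1+\tau}-1-(1+\tau)(s-1)\le\tau(1+\tau)e^{\tau\ell}\,(s\log s-s+1).$$
Indeed, both sides and their first derivatives vanish at $s=1$, and the inequality holds for their second derivatives. Take $s=\mu_z/r_z$ and average under $r_z$. This gives $\mathbb E_{\mu_z}(\mu_z/r_z)^\tau\le\exp(\tau e^{2\delta}\kappa(z))$. Iterating along the path,
$$\mathbb E_\mu e^{\tau S}\le e^{\tau B},\qquad\text{where }B=e^{2\delta}(b+2h+1+\ell)\le(1+4.5\delta)b .$$
Therefore $\Pr_\mu(S>B+s)\le e^{-\tau s}$ for all $s\ge0$.

**Step C (The Weight Is Often Preserved).** The possible stopping nodes have disjoint subtrees, so $\mathbb E_\mu e^{Y-S}=\sum_vZ(v)/Z(u)\le1$. Thus $\Pr_\mu(Y-S>s)\le e^{-s}$. Since
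$$(Y+h)_+\le B+h+(S-B)_++(Y-S)_+,$$
the two tail bounds give
$$\|(Y+h)_+\|_{L^2(\mu)}\le B+h+\sqrt2/\tau+\sqrt2\le2b.$$
By Cauchy–Schwarz, $h\le\mathbb E_\mu(Y+h)_+\le2b\sqrt{\Pr_\mu(Y\ge-h)}$. Hence $\Pr_\mu(Y\ge-h)\ge\delta^2/4$.

**Step D (Change of Measure).** Each $\mu_z$ is a mixture of $\rho_z$ and $\pi_z$, so (2) gives $\mathbb E_\mu e^{\delta(\Psi(v)+\Gamma)}\le e^{\delta\Psi(u)}$. Consequently,
$$\Pr_\mu\big(\Psi(v)+\Gamma>\Psi(u)+h\big)\le e^{-\delta h}\le e^{-1/\delta}.$$
Step B also gives $\Pr_\mu(S>B+h)\le e^{-\tau h}\le e^{-1/\delta}$. So the event
$$\{\,Y\ge-h,\quad S\le B+h,\quad \Psi(v)+\Gamma\le\Psi(u)+h\,\}$$
has $\mu$-probability at least $\delta^2/4-2e^{-1/\delta}\ge\delta^2/8$. It implies both conclusions, because $\Gamma\ge b+2h$ unless $v$ is a leaf. Its probability under $r$ is at least $\frac{\delta^2}{8}e^{-B-h}\ge e^{-(1+6\delta)b}$. $\blacksquare$

### B.3 Proof of Theorem 1

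We first analyze Explore, then prove the guarantee for Test by induction, and finally analyze the output. Use the parameters of Section 3, and put
$$\xi=e^{-\delta h},\qquad \varepsilon'=\varepsilon/8,\qquad \zeta=2(k+1)\xi .$$
Since $\delta h\ge20\ell$, we have $\zeta\le(\varepsilon')^3\le1/16$.

Call $\mathrm{Test}_j$ *valid* if it has the following two properties for all nodes $u$ and all $\theta>0$.

- **Soundness.** It accepts with probability at most $\frac1{4d}+KZ(u)/\theta$.
- **Completeness.** If $Z(u)\ge\theta$, and if $u$ is a leaf or $\Psi(u)<jb$, then it accepts with probability at least $1-\xi$.

**Step A (Analysis of Explore).**

**Lemma 2.** *If $\mathrm{Test}_j$ is valid, then $\mathrm{Explore}_j(v,\theta)$ has the following properties.*

1. *$\mathbb E m_z=1$ for every $z\succeq v$. In particular, $\mathbb E\widehat Z=Z(v)$.*
2. *The expected number of particles is at most $2+8dkKZ(v)/\theta$.*
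3. *If $v$ is a leaf or $\Psi(v)\le jb-h$, then $\mathbb E\big[(1-\widehat Z/Z(v))_+^2\big]\le k\theta/Z(v)+\zeta$.*

*Proof.* Whatever a test answers, the child's multiplier has conditional mean equal to its parent's multiplier. This proves Item 1.

By soundness, a particle at $z$ creates a particle at its child $z'$ with probability at most $\frac1{2d}+4dKm_zZ(z')/\theta$. We have $\sum_{z'\succ v}Z(z')\le kZ(v)$. So by Item 1, the expected number $\bar n$ of particles satisfies
$$\bar n\le1+\bar n/2+4dkKZ(v)/\theta .$$
This proves Item 2.

Item 3 is immediate if $v$ is a leaf, so assume $\Psi(v)\le jb-h$. A rejection is *false* if the tested node's mass is at least the tested threshold. Let $m'_z=m_z$ if no false rejection occurred on the path from $v$ to $z$, and let $m'_z=0$ otherwise. Put $\widehat Z'=\sum_xm'_xZ(x)\le\widehat Z$. Along any fixed path, $m'$ is a supermartingale.

For the first moment, (2) shows that $e^{\delta\Psi}$ is a supermartingale along a path drawn from the target. By the maximal inequality, such a path from $v$ meets a node with $\Psi\ge jb$ with probability at most $\xi$. On every other path, each test rejects falsely with conditional probability at most $\xi$. Hence
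$$\mathbb E\widehat Z'\ge(1-\xi)^{k+1}Z(v)\ge(1-\zeta/2)Z(v).$$

For the second moment, suppose $m'_z>1$. The last increase of the multiplier then followed a correct rejection at some $z'\preceq z$, with threshold $\theta/m'_z$. So $Z(z)\le Z(z')<\theta/m'_z$. In all cases $m'_z\le1+\theta/Z(z)$, and therefore $\mathbb E(m'_z)^2\le1+\theta/Z(z)$.

Distinct children of a particle evolve independently. Thus, if $z$ is the last common ancestor of leaves $x$ and $y$ (with $z=x$ when $x=y$), then $\mathbb E\,m'_xm'_y\le\mathbb E(m'_z)^2$. The pairs with last common ancestor $z$ satisfy $\sum Z(x)Z(y)\le Z(z)^2$, and $m'_v=1$. Hence
$$\mathbb E(\widehat Z')^2\le Z(v)^2+\theta\sum_{z\succ v}Z(z)\le Z(v)^2+k\theta Z(v).$$
The two moment bounds give $\mathbb E(1-\widehat Z'/Z(v))^2\le k\theta/Z(v)+\zeta$. Item 3 follows because $\widehat Z\ge\widehat Z'$. $\blacksquare$

**Step B (Analysis of Test).**

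**Lemma 3.** *For every $j\ge0$, $\mathrm{Test}_j$ is valid and makes at most $Te^{(1+9\delta)jb}$ model calls.*

*Proof.* Validity is immediate at leaves. It is also immediate for $j=0$, since $\Psi\ge0$. Suppose that $\mathrm{Test}_j$ is valid, and consider $\mathrm{Test}_{j+1}(u,\theta)$ at a decision $u$. For the analysis, let all runs of Explore finish even if the budget is exceeded. This does not change the answer.

*Soundness.* Summing over all runs of Explore,
$$\Xi:=\mathbb E\sum_{\text{runs}}\frac{Z(v)}{\theta_v}=N\sum_{v\succ u}r(v\mid u)\frac{e^hZ(v)}{r(v\mid u)\,\theta}\le\frac{kNe^hZ(u)}{\theta}=\frac{KZ(u)}{3\theta}.$$
By Item 1 of Lemma 2 and Markov's inequality, some run returns $\widehat Z\ge\theta_v/2$ with probability at most $2\Xi$.

There are at most $kN$ runs. By Item 2, their expected total number of particles is at most
$$2kN+128\,dk^2K\,\Xi=2kN+M\Xi.$$
So the budget is exceeded with probability at most $2kN/M+\Xi\le\frac1{4d}+\Xi$. The acceptance probability is therefore at most
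$$\frac1{4d}+3\Xi\le\frac1{4d}+\frac{KZ(u)}{\theta},$$
with the same $K$ as at level $j$.

*Completeness.* Suppose $Z(u)\ge\theta$ and $\Psi(u)<(j+1)b$. A node $v$ as in Lemma 1 has $Z(v)\ge\theta_v$, and it is a leaf or has $\Psi(v)\le jb-h$. By Item 3, the run at $v$ satisfies
$$\Pr\big(\widehat Z<\theta_v/2\big)\le4\big(\tfrac1{16}+\zeta\big)\le\tfrac12 .$$
Each rollout therefore independently causes acceptance with probability at least $\frac12e^{-(1+6\delta)b}$. All $N$ rollouts fail with probability at most $\exp(-e^h/2)\le\xi$.

*Cost.* Let $Q_j$ be the largest number of calls made by $\mathrm{Test}_j$. Then $Q_0\le T$ and
$$Q_{j+1}\le NT+(M+1)\,d\,(T+Q_j).$$
By induction, $Q_j\le T(4dM)^j$. Finally,
$$4dM\le3072\,d^2k^3e^{(1+8\delta)b}\le e^{(1+9\delta)b},$$
since $3072\,d^2k^3\le e^{6\ell}\le e^h$. $\blacksquare$

**Step C (Analysis of the Output).** Since $\Psi(\text{root})\le C\le Jb-h$, all of Lemma 2 applies to the runs in Algorithm 3. First ignore the limit on the number of particles.

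By Markov's inequality, Line 2 stops at a given $\theta$ with probability at most $Z/(A\theta)$. Summing a geometric series, it stops at some $\theta>Z/(\varepsilon'A)$ with probability at most $2\varepsilon'$.

Condition on any other stopping value, so that $k\theta/Z\le(\varepsilon')^2$. The final run uses fresh randomness, and $\Pi(x)=\mathbb E[m_xZ(x)/Z]$. Hence the total variation error is at most
$$\mathbb E\Big[\mathbf 1_{\widehat Z>0}\sum_xm_xZ(x)\Big(\frac1Z-\frac1{\widehat Z}\Big)_+\Big]=\mathbb E\Big(\frac{\widehat Z}{Z}-1\Big)_+=\mathbb E\Big(1-\frac{\widehat Z}{Z}\Big)_+\le\sqrt{(\varepsilon')^2+\zeta}\le2\varepsilon'.$$

It remains to bound the probability of reaching the particle limit. There are at most $d^k$ leaves, so $d^{-(\alpha-1)k}\le Z\le1$. Let $\theta^*$ be the first value in Line 2 that is at most $Z/(2A)$. Then $\theta^*>Z/(4A)$. By Item 3, Line 2 continues beyond $\theta^*$ with probability at most $4(k/(2A)+\zeta)\le\varepsilon'$.

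Now consider the runs with $\theta\ge\theta^*$, including the final run if it is one of them. There are at most $\log_2(16A/Z)$ such runs, and their values of $Z/\theta$ sum to at most $12A$. By Item 2, they create at most $P$ particles in expectation. So they exceed $P/\varepsilon'=8P/\varepsilon$ particles with probability at most $\varepsilon'$.

The total error is at most $6\varepsilon'\le\varepsilon$. The number of model calls is $O\big((P/\varepsilon)\,d\,(T+Q_J)\big)$. Here $dP/\varepsilon\le\alpha e^{O(b)}$ and $Jb\le C+2b$. By Lemma 3, the total is at most $\alpha Te^{(1+9\delta)C+O(b)}$. Since $e^{O(b)}=(kd/\varepsilon)^{O(1/\delta^3)}$, this proves Theorem 1. $\blacksquare$

### B.4 Proof of Theorem 2

We first encode arbitrary weights in a power distribution. We then construct weights of small cost whose mass is hard to find.

**Step A (Encoding Weights).** Fix $0<w_-\le w_+$, and let $n'=\lceil\log_2(2w_+/w_-)/(\alpha-1)\rceil$. For $w:[d]^n\to[w_-,w_+]$, define a model $p_w$ as follows. Its first $n$ tokens form a uniform string $y$. They are followed by $n'$ independent binary tokens of bias $s_y\in[1/2,1)$, where
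$$\big(s_y^\alpha+(1-s_y)^\alpha\big)^{n'}=\frac{w(y)}{2w_+}.$$
A unique solution exists, because the left side increases from $2^{-(\alpha-1)n'}$ to $1$.

Then $\Pi(y)\propto w(y)$. On the first $n$ tokens, $q_u$ is uniform. On the remaining tokens, $\pi_u=q_u$ by independence. A model call reveals at most one value $w(y)$.

**Step B (A Martingale with a Floor).** Give each string $u$ of length less than $n$ an independent uniform permutation $\sigma_u$ of $[d]$. Set $V(\varnothing)=1$, and define recursively
$$X_a=d\,\nu(\sigma_u(a))\,V(u),\qquad V(ua)=\max\{1/4,\ sX_a\}.$$
Here $s\in[0,1]$ is the smallest value for which $\frac1d\sum_aV(ua)=V(u)$. It exists by continuity, since this average is $1/4\le V(u)$ at $s=0$ and at least $V(u)$ at $s=1$.

Take $w=V$ on $[d]^n$, with $w_-=1/4$ and $w_+=d^n$. Then $\pi_u(a)/q_u(a)=V(ua)/V(u)$. Taking a maximum with $1/4$ cannot increase ratios, which proves the bound on influence.

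To bound the cost, let $\phi(z)=z^\gamma$ with $\gamma\in[0,1]$. If $X_a\le1/4$, then $V(ua)=1/4$. Otherwise, $1/4\le V(ua)\le X_a$. In both cases, concavity gives
$$\phi(V(ua))-\phi(X_a)\ge\phi'(V(ua))\big(V(ua)-X_a\big)\ge\phi'(1/4)\big(V(ua)-X_a\big).$$
The right side sums to zero over $a$. Thus
$$e^{\Lambda_u(\gamma)}\ge\frac1d\sum_a(d\nu(a))^\gamma\ge e^{-c_\nu}$$
for every $\gamma$. So $c(u)\le c_\nu$, which proves Item 1.

**Step C (The Mass Is Hidden).** Call $y\in[d]^n$ *live* if $V(y)>1/4$. The average of $V$ over $[d]^n$ is $1$. Hence live strings have target probability at least $3/4$, for every choice of the permutations.

The value $1/4$ is absorbing, so a live string satisfies $\prod_{i=1}^nd\nu(\sigma_{y_{<i}}(y_i))\ge V(y)>1/4$. For fixed $y$, these factors are independent. Markov's inequality, with the minimizing exponent $\gamma$ for $\nu$, gives
$$\Pr_\sigma(y\text{ is live})\le4^\gamma e^{-nc_\nu}\le4e^{-nc_\nu}.$$

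Run an algorithm that makes at most $Q$ calls on the model with $w\equiv1/4$. Its calls and output involve at most $Q+1$ strings $y$, all independent of the permutations. If none is live, the same execution occurs on $p_V$ and its output is not live. Averaged over the permutations, the algorithm therefore outputs a live string on $p_V$ with probability at most $4(Q+1)e^{-nc_\nu}$. Accuracy $1/2$ requires this probability to be at least $1/4$. Hence $Q+1\ge e^{nc_\nu}/16$. $\blacksquare$

### B.5 Proof of Theorem 3

With proposal $r$, the stationary flow between leaves $x,y\succeq u$ through a cut at $u$ is
$$F_u(x,y)=\min\{\Pi(x)\lambda(u;x)\,r(y\mid u),\ \ \Pi(y)\lambda(u;y)\,r(x\mid u)\}.\tag{5}$$
The spectral gap is the infimum of $\mathcal E(f)/\mathrm{Var}_\Pi f$ over nonconstant $f$, where
$$\mathcal E(f)=\tfrac12\sum_u\sum_{x,y\succeq u}F_u(x,y)(f(x)-f(y))^2.$$

**Step A (Upper Bound).** Take $\ell=\log(4kd)$, $b=\max\{\mathcal C,\ell/\delta^3\}$, and $h=\delta b$. For each node $u$, define the set of leaves
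$$G_u=\{x\succeq u:\ \Pi(x)\ge e^{-h}\Pi(u)\,r(x\mid u)\}.$$
Since $0\le\Psi\le b$, the node supplied by Lemma 1 must be a leaf. Thus $r(G_u\mid u)\ge e^{-(1+6\delta)b}$. This also holds trivially when $u$ is a leaf.

Let $g(u)$ be the mean of $f$ under $r(\cdot\mid u)$ conditioned on $G_u$, so that $g=f$ at leaves. If $v$ is a child of $u$, $x\in G_v$, and $y\in G_u$, then (3) and (5) give
$$F_u(x,y)\ge\lambda_{\min}e^{-h-\ell}\,\Pi(v)\,r(x\mid v)\,r(y\mid u).$$
Put $D=\sum\Pi(v)(g(v)-g(u))^2$, summed over all parent–child pairs $(u,v)$. Jensen's inequality yields
$$\mathcal E(f)\ge\tfrac12\lambda_{\min}e^{-h-\ell}e^{-2(1+6\delta)b}\,D.$$
Telescoping along a trace and applying Cauchy–Schwarz gives
$$\mathrm{Var}_\Pi f\le\mathbb E_\Pi\big(f-g(\text{root})\big)^2\le kD.$$
Since $2ke^\ell\le e^h$, we obtain $t_{\rm rel}\le\lambda_{\min}^{-1}e^{(2+14\delta)b}$. This proves Item 1.

**Step B (Lower Bound for Every Cut Distribution).** Let $\nu=(\frac{1+t}2,\frac{1-t}2)$. Use the model $p_w$ of Appendix B.4 with $w(y)=\prod_i2\nu(y_i)$ and $w_\pm=(1\pm t)^n$. The first $n$ tokens have law $\nu^{\otimes n}$ under $\Pi$, and they are uniform under each of the stated proposals. So $\mathcal C=nc_\nu$.

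Let $c_{1/2}=-\log\sum_a\sqrt{\nu(a)/2}$. Uniformly in $\gamma\in[0,1]$,
$$\tfrac12\big((1+t)^\gamma+(1-t)^\gamma\big)=1-\tfrac12\gamma(1-\gamma)t^2+O(t^4).$$
Hence $c_\nu$ and $c_{1/2}$ both equal $t^2/8+O(t^4)$. Also, $D_\nu:=\mathrm{KL}(\nu\|\mathrm{Unif})=t^2/2+O(t^4)$. Fix $t\in(0,1/2]$ small enough that $2c_{1/2}\ge(2-\delta)c_\nu$ and $D_\nu>(4-\delta)c_\nu$.

Only a cut at the root can change the first token. Write $r$ for whichever proposal is used. By (5) and $\min\{a,a'\}\le\sqrt{aa'}$, the total flow through the root is at most
$$\Big(\sum_x\sqrt{\Pi(x)r(x)}\Big)^2\le\Big(\sum_{y\in\{0,1\}^n}\sqrt{\nu^{\otimes n}(y)\,2^{-n}}\Big)^2=e^{-2nc_{1/2}}.$$
The inequality is Cauchy–Schwarz over the final $n'$ tokens. The indicator of a given first token has variance $(1-t^2)/4\ge1/6$. Using it as $f$ gives
$$t_{\rm rel}\ge\tfrac16e^{2nc_{1/2}}\ge\tfrac16e^{(2-\delta)\mathcal C}.$$
This proves Item 2.

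**Step C (Lower Bound for Selection).** By Chebyshev's inequality, there is a constant $a$ such that the set $E=\{y:\log w(y)\ge nD_\nu-a\sqrt n\}$ has target probability at least $3/4$. Its probability under the uniform law is at most $e^{-nD_\nu+a\sqrt n}$.

An output within distance $1/2$ of $\Pi$ must begin with a string in $E$ with probability at least $1/4$. A union bound over the $N'$ candidates gives
$$N'\ge\tfrac14e^{nD_\nu-a\sqrt n}\ge e^{(4-\delta)\mathcal C}$$
for large $n$. This proves Item 3. $\blacksquare$
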